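\documentclass[final,1p]{elsarticle}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\A}{\mathbb{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace{\fill}$\Box$}

\begin{document}

\begin{frontmatter}

\title{Singular limits of discounted Markov decision processes\\
are discounted Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear program of a long-run average MDP is a singular limit of linear
programs of discounted MDPs. We ask whether such limits ever lead out of the
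class of discounted MDPs. Up to a polynomial increase in size, they do not:
every limit of MDPs with $N$ states and $M$ state-action pairs coincides, for
all rewards at once, with one discounted MDP with $O(N^3M)$ pairs. For an
arbitrary multichain average reward MDP we give this discounted MDP
explicitly. The assignment problem, in contrast, is not a limit of MDPs of
subexponential size.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Long-run average Markov Decision Processes (MDPs) have been related to
discounted ones in two ways. The first is to let the discount factor tend to
one. It works for every finite MDP, as shown by Blackwell \cite{B62}. However,
it yields the average value only in the limit, and the discount factor needed
to obtain an optimal policy depends on the rewards; see Grand-Cl\'ement and
Petrik \cite{GP23} for bounds. The second is to transform the model into a
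single discounted MDP. This is exact, but it has required recurrence
conditions. Ross \cite{R68} assumed a state that is entered with positive
probability at every step. Akian and Gaubert \cite{AG13} and Feinberg and Huang
\cite{FH19}, building on a transformation of Hoffman and Veinott \cite{V69},
needed only a state that is reached from everywhere under every policy. These
conditions force the MDP to be unichain. The multichain case is solved by the
linear program of Hordijk and Kallenberg \cite{HK79}, which has a different
form.

Further limit problems appear when the transition probabilities are perturbed
as well. For nearly completely decomposable MDPs, Delebecque and Quadrat
\cite{DQ81}, Pervozvanskii and Gaitsgori \cite{PG88} and Abbad et al
\cite{AFB92} describe the limit by an aggregated MDP. An action of that MDP is
a whole policy for one block, so its size is exponential in general, although
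it can be solved by a compact linear program \cite{AFB92}. General
perturbations create a hierarchy of time scales, see Delebecque \cite{D83}, and
Altman et al \cite{AAF99} treat them by linear programming over a field of
rational functions. Avrachenkov et al \cite{AFGS16}, extending \cite{ABFG12}
and confirming a conjecture of Altman, brought the vanishing discount into the
same framework. They proved that the program of Hordijk and Kallenberg is the
limiting program of the discounted one, viewed as a singularly perturbed linear
program.

This suggests a question which, as far as we know, has not been raised. {\em
Which linear programs are limits of discounted MDPs, and is any of them
essentially more general than a discounted MDP?} In this note we show that none
is. Every such limit is a linear image of the program of one discounted MDP of
polynomial size, whatever the perturbation and the number of time scales. We
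first prove this for Leontief systems, and show that the resulting class is
much smaller than that of all linear programs. We then apply the result to
MDPs. In particular, by adding states, we remove all recurrence conditions from
the exact reduction of finite average reward MDPs to discounted ones.

\section{General perturbed Leontief programs}

Consider the linear program
\begin{equation}\label{LP}
\begin{array}{c}
\max\ \ip{c}{\sum_{e\in E}x_ew_e}\\[1mm]
\hbox{s. t. }\ \sum_{e\in E(s)}x_e-\sum_{e\in E}p_{es}x_e=b_s\quad\forall s\in S,
\qquad x\ge 0 .
\end{array}
\end{equation}
Here $S$ is a finite set of {\em rows}, and the finite set $E$ of {\em columns}
is partitioned into nonempty sets $E(s)$, $s\in S$. The numbers $p_{es}$ and
$b_s$ are nonnegative, $w_e\in\R^d$ is the {\em output} of column $e$, and
$c\in\R^d$. We refer to the data other than $c$ as a {\em Leontief system}
(cf.\ \cite{V68}). A column $e\in E(s)$ will be specified by the formal sum
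$$
s\ \to\ w_e+\sum_{t\in S}p_{et}\,t .
$$
The feasible set of \eqref{LP} is denoted by $\theta$. The output of
$x\in\theta$ is $Wx=\sum_e x_ew_e$, and $Z=W\theta$. We write $1_s$ for a unit
vector and $\one$ for a vector of ones. The sets $\theta$ and $Z$ corresponding
to $b=1_s$ are denoted by $\theta[s]$ and $Z[s]$.

A {\em perturbed} system is a family of systems indexed by $\ve>0$, with $d$
fixed. The dependence on $\ve$ is arbitrary. The optimal value is denoted by
$F^*(\ve,c)$. We use two assumptions, the first on a single system and the
second on a family.

\medskip
\noindent{\bf Assumption ($T$):} {\it There is $h\in\R^S_+$ such that
$h_s\ge 1+\sum_t p_{et}h_t$ for all $s\in S$ and $e\in E(s)$.}

\medskip
\noindent{\bf Assumption ($C$):} {\it For every $c\in\R^d$, the limit
$\lim_{\ve\downarrow0}F^*(\ve,c)$ exists and is finite.}
\medskip

As recalled in Section 3, systems satisfying ($T$) are discounted MDPs up to
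scaling. Assumption ($C$) says that the polytopes $Z(\ve)$ converge in the
Hausdorff metric. Unlike in \cite{PG88,ABFG12,AFGS16}, no rank or Slater
condition is imposed at $\ve=0$. The data and the vectors $h(\ve)$ may even be
unbounded.

Let us record some standard consequences of ($T$). A {\em rule} $\pi$ consists
of a probability distribution on each $E(s)$. The matrix $P_\pi$ with entries
$\sum_{e\in E(s)}\pi_ep_{et}$ satisfies $P_\pi h\le h-\one$, so its spectral
radius is less than one. The points of $\theta$ are exactly the vectors
$x_e=\pi_e\,[b^\top(I-P_\pi)^{-1}]_s$, $e\in E(s)$. This gives the following
facts.

\begin{itemize}
\item[(F1)] The equations of \eqref{LP} are linearly independent, $\theta$ is a
nonempty polytope, and $\theta=\sum_sb_s\theta[s]$. Also,
$w_e+\sum_tp_{et}Z[t]\subset Z[s]$ for $e\in E(s)$.
\item[(F2)] Call a row {\em reachable} if a chain of positive coefficients
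$p_{et}$ leads to it from $\supp b$. Columns of the other rows vanish on
$\theta$. If all rows are reachable, then $\theta$ contains a strictly positive
vector.
\item[(F3)] Call a set of columns {\em closed} if it meets $E(t)$ whenever it
contains a column $e$ with $p_{et}>0$. The support of any $x\in\theta[s]$ is
closed and meets $E(s)$. Conversely, a closed set that meets $E(s)$ contains
the support of some $x\in\theta[s]$.
\item[(F4)] Let $\varphi$ be a linear functional, and let
$\beta_s=\varphi(w_e)+\sum_tp_{et}\beta_t$ for all $s$ and $e\in E(s)$. Then
$\varphi=\beta_s$ on $Z[s]$. (Multiply by $x_e$ and add.)
\end{itemize}

Limits of Leontief systems will first be described by cones of the following
kind. For $x\in\R^E$ and $E'\subset E$, we identify the restriction $x|_{E'}$
with its extension by zero.

\begin{definition}\label{def-nested}
Let $E$ be a finite, possibly empty, set. The {\em nested cone of order $1$} on
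$E$ is $\R^E_+$. Next, let $E$ be the disjoint union of $E_1,\dots,E_k$, where
$k\ge2$, and let $K_j$ be a nested cone of order $n_j$ on $E_j$. Let
$q_{el}\ge0$ for $e\in E$ and $1\le l\le k$, with $q_{el}=0$ if $e\in E_l$. Put
$$
q_l(x)=\sum_{e\in E}q_{el}x_e,\qquad q(x)=\sum_{l=1}^kq_l(x),\qquad
\varphi_l(x)=q(x|_{E_l})-q_l(x).
$$
Then
$$
K=\{x\in\R^E:\ x|_{E_l}\in K_l,\ \ \varphi_l(x)=0,\ \ l=1,\dots,k\}
$$
is a {\em nested cone of order} $n_1+\dots+n_k$ on $E$.
\end{definition}

One may think of $q_{el}$ as the flow that $e$ sends to block $l$, so that
$\varphi_l$ is the net outflow of that block. Note that
$\sum_l\varphi_l\equiv0$. By induction, for every $E'\subset E$ the face
$\{x\in K:\supp x\subset E'\}$ is a nested cone of the same order on $E'$.

\begin{theorem}\label{T1}
Let each member of a perturbed Leontief system satisfy Assumption $(T)$ and
have at most $N$ rows and $M$ columns. Let Assumption $(C)$ hold. Then there is
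a Leontief system, independent of $\ve$ and $c$, that satisfies $(T)$, has at
most
$$
2(N+1)^3(M+1)+1
$$
columns, and has a row $s_0$ such that
\begin{equation}\label{limit}
\lim_{\ve\downarrow0}F^*(\ve,c)=\max_{z\in Z[s_0]}\ip{c}{z}\qquad\forall c\in\R^d .
\end{equation}
\end{theorem}

\begin{proof}
In Step 1 we identify the limit with a linear image of a section of a nested
cone. The merging of blocks used there is a controlled version of the
aggregation of perturbed Markov chains \cite{D83}. A column of the resulting
program can have a positive entry at every level of the hierarchy, so the
Leontief form is lost. Steps 2 and 3 restore it.

\medskip
\noindent{\it Step 1. The limit is an image of a section of a nested cone.}

Let $\ve\to0$ along a sequence. By ($C$), we may pass to subsequences freely.
If $b(\ve)=0$ along a subsequence, the limit is zero and the statement is
trivial. Otherwise delete the unreachable rows. We may then assume that
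$S=\{1,\dots,N\}$ and that the sets $E(s)$ do not depend on $\ve$.

Introduce a variable $x_{e_0}=1$ with zero output, and put $E(0)=\{e_0\}$. From
now on $E$ includes $e_0$. For $t\in S$, let $a^t(\ve)\in\R^E$ be the
coefficient vector of
$$
h_t\Big(\sum_{e\in E(t)}x_e-\sum_{e\ne e_0}p_{et}x_e-b_tx_{e_0}\Big),
$$
and let $a^0=-\sum_{t\in S}a^t$. By ($T$), each $a^t$, $0\le t\le N$, is
nonpositive outside $E(t)$. For $C\subset\{0,\dots,N\}$ put
$a^C=\sum_{t\in C}a^t$ and $E(C)=\bigcup_{t\in C}E(t)$. The vectors of
complementary sets are opposite. Hence
\begin{equation}\label{signs}
a^C\ge0\ \hbox{ on }E(C),\qquad a^C\le0\ \hbox{ outside }E(C).
\end{equation}
By (F1), $a^C\ne0$ if $C$ is nonempty and proper.

For each $e\neq e_0$ choose a maximizer of $x_e$ over $\theta(\ve)$, and let
$\hat x(\ve)$ be the average of these points. It is strictly positive by (F2).
Take $x_e/\hat x_e(\ve)$ as new variables, keeping the notation. Then
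\eqref{signs} still holds, and
\begin{equation}\label{box}
\one\in\theta(\ve)\subset[0,M]^E .
\end{equation}
For nonempty proper $C$, put $\nu^C(\ve)=\|a^C(\ve)\|_1$. We may assume that
$a^C(\ve)/\nu^C(\ve)\to\hat a^C$. The vector $\hat a^C$ is nonzero, satisfies
\eqref{signs}, and has coordinate sum zero by \eqref{box}. It therefore has a
negative entry outside $E(C)$.

Start with the partition of $\{0,\dots,N\}$ into singletons. As long as there
are two or more blocks, draw an arc $C\to C'$ between distinct blocks whenever
$\hat a^C$ does not vanish on $E(C')$. Every block has an outgoing arc. So
there is a strongly connected set $\mathcal C$ of at least two blocks that no
arc leaves. Merge these blocks into their union $U$, and call them the {\em
children} of $U$. Their vectors $\hat a^C$ vanish outside $E(U)$.

Put $\nu(\ve)=\max_{C\in\mathcal C}\nu^C(\ve)$, and assume that
$\nu^C(\ve)/\nu(\ve)\to\lambda_C$ for $C\in\mathcal C$. The vector
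$$
\sum_{C\in\mathcal C}\lambda_C\hat a^C=\lim a^U(\ve)/\nu(\ve)
$$
vanishes outside $E(U)$, is nonnegative on $E(U)$ by \eqref{signs}, and has
coordinate sum zero. Hence it is zero. If $\lambda_C>0$ and $C\to C'$, then
$\lambda_{C'}>0$, because only $\hat a^{C'}$ can cancel a negative entry on
$E(C')$. Since $\max_C\lambda_C=1$, all the $\lambda_C$ are positive. Thus the
functionals $\varphi_C=\lambda_C\hat a^C$, $C\in\mathcal C$, are of the form
required by Definition \ref{def-nested}, with $q_{eC}=-\lambda_C\hat a^C_e$ for
$e\in E(U)\setminus E(C)$. The merging ends with a tree, and
$$
K=\{x\ge0:\ \varphi_C(x)=0\ \hbox{ for every node $C$ other than the root}\}
$$
is a nested cone of order $N+1$ on $E$.

Omit one child of every non-leaf node. This does not change $K$, and it leaves
$N$ functionals. We claim that they are linearly independent. Suppose that
$\sum_C\xi_C\varphi_C=0$, where $\xi\neq0$ and $\xi$ vanishes on the omitted
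nodes. Let $U$ be an inclusion-maximal node that has a child with $\xi_C\ne0$.
Evaluate the relation at $\one|_{E(C')}$, where $C'$ is a child of $U$. Nodes
whose parent is disjoint from $U$ contribute nothing. Neither do nodes whose
parent is strictly inside $U$, since for them $\varphi_C$ is supported on the
columns of one child of $U$ and has coordinate sum zero. What remains is
$$
\sum_{C\ne C'}(\xi_{C'}-\xi_C)\,q_C(\one|_{E(C')})=0,
$$
where $C$ runs over the children of $U$. The last factor is positive exactly
when $C\to C'$. So if the maximum of $\xi$ over the children is attained at
$C'$, it is attained at every predecessor of $C'$. By strong connectivity $\xi$
is constant on the children, and hence zero there. This contradiction proves
the claim.

Let $A(\ve)$ be the matrix whose rows are the vectors $a^C(\ve)/\nu^C(\ve)$ of
the $N$ retained nodes. It converges to a matrix $A$ of rank $N$. So, for small
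$\ve$, its rows span the same space as $a^1(\ve),\dots,a^N(\ve)$. Moreover, the
orthogonal projector $\Pi(\ve)$ onto $\ker A(\ve)$ converges to the orthogonal
projector onto $\ker A$. Put
$$
Q=\{x\in K:\ x_{e_0}=1\}.
$$
All cluster points of the sets $\theta(\ve)$ lie in $Q$. If $x\in Q$ is
strictly positive, then $\Pi(\ve)x/(\Pi(\ve)x)_{e_0}$ belongs to $\theta(\ve)$
for small $\ve$ and tends to $x$. Such points are dense in $Q$, because
$\one\in Q$. By \eqref{box}, $Q$ is bounded and $\theta(\ve)\to Q$ in the
Hausdorff metric.

By ($C$), the sets $Z(\ve)$ eventually lie in a ball of some radius $r$ about
the origin. If $y\in\ker A(\ve)$ and $\|y\|_\infty\le\frac12$, then
$\one+y\in t\,\theta(\ve)$ for some $t\in[\frac12,\frac32]$, and so
$\|W(\ve)y\|\le\frac52r$. The maps $W(\ve)\Pi(\ve)$ are therefore bounded, and
we may assume that they converge to a linear map $W$. They agree with $W(\ve)$
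on $\theta(\ve)$. Consequently,
\begin{equation}\label{limitQ}
\lim_{\ve\downarrow0}F^*(\ve,c)=\max_{x\in Q}\ip{c}{Wx}\qquad\forall c\in\R^d .
\end{equation}

\medskip
\noindent{\it Step 2. Nested cones are generated by small Leontief systems.}

We prove the following claim by induction on $n$. {\it Let $K$ be a nested cone
of order $n$ on $E$. There is a Leontief system that satisfies $(T)$, has at
most $2n^3|E|$ columns and has outputs in $\R^E_+$. For every $e$ in the
support of some point of $K$, it has a row $R(e)$ such that}
\begin{itemize}
\item[(a)] $1_e+Z[R(e)]\subset K$;
\item[(b)] {\it if $x\in K$ and $x_e>0$, then $\supp z\subset\supp x$ for some
$z\in Z[R(e)]$.}
\end{itemize}
For $n=1$, take the columns $R(e)\to0$. Now let $K$ be as in Definition
\ref{def-nested}, with the blocks numbered so that $n_1\ge\dots\ge n_k$.

For $x\in K$, let $J(x)=\{j:x|_{E_j}\ne0\}$, and draw an arc $j\to l$ if
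$q_l(x|_{E_j})>0$. The equations $\varphi_l(x)=0$ say that these numbers form a
circulation, so every arc lies on a cycle. We thus obtain a digraph $G(x)$ on
$J(x)$ that is a disjoint union of strongly connected components. The
restriction of $x$ to the blocks of one component belongs to $K$. Hence $G(x)$
is strongly connected if $x$ is {\em extreme}, that is, if it spans an extreme
ray of $K$. We call $\min J(x)$ the {\em base} of an extreme $x$.

\smallskip
{\it Construction.} Let $E^i$ be the union of the supports of the extreme
vectors with base $i$. The following is done separately for each $i$ with
$E^i\ne\emptyset$. Only the rows $R(e)$ are shared between different bases.

Let $G$ be the union of the digraphs $G(x)$ of these vectors, and let
$J\subset\{i,\dots,k\}$ be its vertex set. Then $G$ is strongly connected. It
has an arc $j\to l$ exactly when $q_{el}>0$ for some $e\in E^i\cap E_j$.

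For $j\in J$, apply the induction hypothesis to
$\{x\in K_j:\supp x\subset E^i\cap E_j\}$. This gives a system $\cL_j$ with
rows $R_j(e)$ for all $e\in E^i\cap E_j$. Let $\eta$ satisfy ($T$) on these
systems. After multiplying $\eta$ by a large constant, we have
$$
\sigma_a:=\eta_s-q(w_a)-\sum_tp_{at}\eta_t\ \ge\ 0
$$
for every row $s$ of $\cL_j$ and every column $a$ of $s$. Put
$\kappa_e=q(1_e)+\eta_{R_j(e)}>0$ for $e\in E^i\cap E_j$.

For $j\in J\setminus\{i\}$ and $1\le m\le k$, create a row $D^+(j,m)$ if $G$
has a path of at most $m$ arcs from $j$ to $i$. Create a row $D^-(j,m)$ if it
has such a path from $i$ to $j$. All the rows $D^\pm(j,k)$ exist. Informally,
$D^+$ carries a unit of flow from $j$ to the base, and $D^-$ brings a unit from
the base to $j$. In formal sums, the symbols $D^\pm(i,m)$, $m\ge0$, are defined
to be zero.

To the right-hand side of each column $a$ of $\cL_j$ add
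\begin{equation}\label{extra}
\sum_{l\in J}q_l(w_a)\,D^+(l,k)+\sigma_a\,D^+(j,k).
\end{equation}
For $e\in E^i\cap E_j$, define the formal sum
$$
B(e)=1_e+R_j(e)+\sum_{l\in J}q_{el}\,D^+(l,k)
$$
and create the columns
\begin{align}
D^+(j,m)&\to\kappa_e^{-1}\big[B(e)-q_{el}D^+(l,k)+q_{el}D^+(l,m-1)\big],
\label{plus}\\
D^-(l,m)&\to q_{el}^{-1}\big[B(e)-q_{el}D^+(l,k)+\kappa_eD^-(j,m-1)\big],
\label{minus}\\
R(e)&\to B(e)-1_e+\kappa_eD^-(j,k).\label{entry}
\end{align}
Each of \eqref{plus} and \eqref{minus} is created for all $l$ and $m$ such that
$q_{el}>0$, its left-hand side is a row, and the symbols on its right-hand side
are defined. All coefficients and outputs are nonnegative. Every new row has a
column, as is seen by using the first or the last arc of the path in its
definition.

\smallskip
{\it Assumption $(T)$.} Consider first the rows $D^+$ and the rows of the
systems $\cL_j$, $j\ne i$, if there are any. Their columns lead only to rows of
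the same collection. Let $\mu\in(0,1)$ be the least positive ratio
$q_{el}/\kappa_e$. Put $\tau_m=(\mu/2)^m$ for $0\le m<k$, and $\tau_k=0$.
Define $\psi=1-\tau_m$ on $D^+(j,m)$ and $\psi=\eta$ on $\cL_j$.

For a modified column $a$ of a row $s$ of $\cL_j$, the $\psi$-weighted sum of
the coefficients is at most $\sum_tp_{at}\eta_t+q(w_a)+\sigma_a=\psi_s$. For
\eqref{plus} it is at most
$$
1-\tau_{m-1}q_{el}/\kappa_e\ \le\ 1-\mu\tau_{m-1}\ <\ 1-\tau_m .
$$
Extend $\eta$ by zero to the rows $D^+$. Then $h=\Lambda\psi+\eta$ satisfies
($T$) on this collection if $\Lambda$ is large.

On $\cL_i$, take for $h$ a sufficiently large multiple of $\eta$. Then choose
$h$ large enough on $D^-(\cdot,1),\dots,D^-(\cdot,k)$ in this order, and
finally on the rows $R(e)$. This is possible because the columns of each of
these last rows lead only to rows treated earlier.

\smallskip
{\it Property} (a). No column leads to $R(e)$, and $K$ is convex. So we may
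keep just one column of $R(e)$, together with the part of the system built for
its base $i$. Let $y\in\theta[R(e)]$ have output $z$, and put $x=1_e+z$.

The rows of $\cL_j$ are entered from outside only through the sums $B(e')$.
Let $\omega_{e'}\ge0$ be the total weight with which $y$ uses $B(e')$. The
restriction of $y$ to $\cL_j$ is feasible for the unmodified system $\cL_j$
with right-hand side $\sum_{e'}\omega_{e'}1_{R_j(e')}$. By (F1),
$$
x|_{E_j}=\sum_{e'\in E^i\cap E_j}\omega_{e'}(1_{e'}+z_{e'}),
$$
where $z_{e'}$ lies in the set $Z[R_j(e')]$ of the unmodified system. Hence
$x|_{E_j}\in K_j$ by induction. For $j\notin J$ we have $x|_{E_j}=0$.

Now fix $u\in J\setminus\{i\}$. Put $\beta=\pm1$ on the rows $D^\pm(u,\cdot)$,
$\beta=\eta$ on $\cL_u$, $\beta=-\varphi_u(1_e)$ on $R(e)$, and $\beta=0$
elsewhere. Evaluate formal sums by applying $\varphi_u$ to outputs and $\beta$
to rows. A modified column $a$ of $\cL_j$ gives
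$q(w_a)+\sum_tp_{at}\eta_t+\sigma_a=\eta_s$ if $j=u$, and
$-q_u(w_a)+q_u(w_a)=0$ otherwise. Likewise, $B(e')$ gives $\kappa_{e'}$ if
$e'\in E_u$, and $0$ otherwise. So the right-hand sides of \eqref{plus},
\eqref{minus} and \eqref{entry} give $\delta_{ju}$, $-\delta_{lu}$ and
$-\varphi_u(1_e)$, respectively. Thus (F4) applies and yields $\varphi_u(x)=0$.

For $u\notin J$, the functional $\varphi_u$ vanishes on all vectors supported
in $E^i$. Finally, $\varphi_i(x)=-\sum_{u\ne i}\varphi_u(x)=0$. Therefore
$x\in K$.

\smallskip
{\it Property} (b). Every point of $K$ is a sum of extreme vectors, so we may
assume that $x$ is extreme. Let $i$ be its base. Call a row $D^\pm(j,m)$ {\em
good} if the path in its definition can be found in $G(x)$. All rows
$D^\pm(j,k)$ with $j\in J(x)\setminus\{i\}$ are good. Select the following
columns.
\begin{itemize}
\item The column \eqref{entry} of $R(e)$ with base $i$.
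\item For each good row, a column \eqref{plus} or \eqref{minus} that is built
from some $e'\in\supp x$ and whose rows $D^\pm$ are all good. The first or the
last arc of the path provides one.
\item For each $j$ and each $e'\in E_j\cap\supp x$, the support of a point of
$\theta[R_j(e')]$ in the unmodified system $\cL_j$ whose output is supported in
$\supp x$. Such a point exists by induction.
\end{itemize}
Since outputs are nonnegative, the output of every selected column is supported
in $\supp x$. In particular, the terms \eqref{extra} of the selected columns
involve only good rows. So the selected set is closed, and (b) follows from
(F3).

\smallskip
{\it Size.} For each base, the number of columns \eqref{plus}--\eqref{entry} is
at most $(2k(k-1)+1)|E|$. Block $j$ is used only for bases $i\le j$. The total
number of columns is therefore at most
\begin{equation}\label{count}
\sum_{j=1}^k\big(2k^3-2k^2+k+2jn_j^3\big)|E_j| .
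\end{equation}
The ordering of the blocks now prevents an exponential growth with the depth of
the hierarchy. It gives $n\ge k+j(n_j-1)$, whence
$$
n^3\ \ge\ k^3+j(n_j^3-1)\ \ge\ k^3-k+jn_j^3 .
$$
As $2k^2\ge3k$, the sum \eqref{count} is at most $2n^3|E|$. The claim is
proved.

\medskip
\noindent{\it Step 3. Normalization.}

Apply Step 2 to the cone $K$ of Step 1. Multiply a vector $\eta$ satisfying
($T$) by a constant large enough that
$$
\sigma_a:=\eta_s-(w_a)_{e_0}-\sum_tp_{at}\eta_t\ge0
$$
for all rows $s$ and their columns $a$. Put $\kappa=1+\eta_{R(e_0)}$. Add a row
$s_0$ with the single column
$$
s_0\to\kappa^{-1}\big[1_{e_0}+R(e_0)\big],
$$
and add the term $\sigma_as_0$ to each old column $a$. Let $\psi=\eta$ on the
old rows, $\psi_{s_0}=1$ and $\eta_{s_0}=0$. As before, $\Lambda\psi+\eta$
satisfies ($T$) for large $\Lambda$.

The restriction of a point of $\theta[s_0]$ to the old columns is feasible for
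the old system, with a multiple of $1_{R(e_0)}$ as right-hand side. The new
column contributes the same multiple of $1_{e_0}$ to the output. So
$Z[s_0]\subset K$ by (a). By (F4) with $\beta=\psi$, we have $z_{e_0}=1$ on
$Z[s_0]$. Hence $Z[s_0]\subset Q$.

Conversely, let $x$ be a vertex of $Q$. The columns used by the solution in
(b), together with the new column, form a closed set. By (F3) there is
$z\in Z[s_0]\subset Q$ with $\supp z\subset\supp x$. Since $Q$ is a polytope in
standard form and $x$ is a vertex, $z=x$. Thus $Z[s_0]=Q$.

It remains to replace each output $w_a$ by $Ww_a$. Then \eqref{limitQ} becomes
\eqref{limit}.
\end{proof}

\medskip

Theorem \ref{T1} would say little if every small linear program were an image
of a small Leontief system satisfying ($T$). We now show that this fails for
the assignment problem. Jerrum and Snir \cite{JS82} proved an exponential lower
bound for $(\max,+)$ circuits solving this problem. Hertrich and Stargalla
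\cite{HS26} extended it to circuits that may also multiply by positive
constants, which correspond to acyclic Leontief systems. The count of
permutations that ends the proof below is the one used in these works. What is
added here is that cycles, and then limits, are allowed.

\begin{proposition}\label{P1}
Let a Leontief system with $N$ rows and $M$ columns satisfy $(T)$. If $Z$ is
the set of doubly stochastic $n\times n$ matrices, $n\ge4$, then
$$
(M+1)(N+n^2)\ \ge\ \binom{n}{\lceil n/3\rceil}.
$$
\end{proposition}

\begin{proof}
Delete the unreachable rows. Let $\underline z_s$ be the entrywise minimum of
$Z[s]$. For $e\in E(s)$, replace $w_e$ by
$w_e+\sum_tp_{et}\underline z_t-\underline z_s$, which is nonnegative by (F1).
This translates $Z$ by $-\sum_sb_s\underline z_s$. The latter sum is the
entrywise minimum of $Z$, which is zero. So we may assume that all outputs are
nonnegative. Add a row $s_0$ with the single column $s_0\to\sum_sb_ss$, so that
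$Z[s_0]=Z$.

By (F1), $Z$ contains a translate of a positive multiple of each $Z[s]$. Hence
all matrices in $Z[s]$ have the same pair $m_s\in\R^n\times\R^n$ of row and
column sums. For $e\in E(s)$ we have
\begin{equation}\label{margins}
m_s=\sum_{u,v}(w_e)_{uv}(1_u,1_v)+\sum_tp_{et}m_t .
\end{equation}
Fix an order of the terms in each of these sums. Altogether they have at most
$(M+1)(N+n^2)$ partial sums.

Say that a permutation $\pi$ {\em fits} a pair $(\rho,\chi)$ if
$\rho_u=\chi_{\pi(u)}$ for all $u$. Call the pair {\em flat} if more than
$2n/3$ entries of $\rho$ have a common value, its {\em level}. If two pairs and
their sum are flat, then the levels add, because three sets of size greater
than $2n/3$ have a common element.

Let the output of $x\in\theta[s_0]$ be the matrix of $\pi$. Then the outputs of
all columns in $\supp x$ are supported on the graph of $\pi$. By (F3), $\pi$
fits $m_s$ whenever $E(s)$ meets $\supp x$. So it fits every partial sum of
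\eqref{margins} for $e\in\supp x$.

Suppose that all these partial sums are flat. Then $m_s$ is flat whenever
$E(s)$ meets $\supp x$. Let $\ell_s$ be its level, and put $\ell_s=0$ for the
other rows. The pairs $(1_u,1_v)$ are flat with level $0$. Therefore
$\ell_s=\sum_tp_{et}\ell_t$ for $e\in E(s)\cap\supp x$. Multiplying by $x_e$
and adding gives $\ell_{s_0}=0$, whereas $\ell_{s_0}=1$. So every permutation
fits a partial sum that is not flat.

If $(\rho,\chi)$ is not flat, there is a set $V$ of values such that
$\{u:\rho_u\in V\}$ has size $j\in[n/3,2n/3]$. A permutation that fits the pair
maps this set onto $\{v:\chi_v\in V\}$. There are at most
$j!\,(n-j)!\le n!/\binom{n}{\lceil n/3\rceil}$ such permutations, and the bound
follows.
\end{proof}

\begin{corollary}\label{C1}
Under the hypotheses of Theorem $\ref{T1}$, suppose that
$\lim_{\ve\downarrow0}F^*(\ve,c)$ is the optimal value of the $n\times n$
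assignment problem with weights $c$, for every $c$. Then $M\ge2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
We may take $N\le M$. Theorem \ref{T1} then gives a system with $O(M^4)$ rows
and columns, to which Proposition \ref{P1} applies.
\end{proof}

\section{Application to Markov Decision Processes}

Take an MDP with states $\X=\{1,\dots,N\}$, finite action sets $\A(i)$, rewards
$r_{ia}$ and transition probabilities $p_{iaj}$. Let $M=\sum_i|\A(i)|$. A
deterministic stationary policy $f$ has a transition matrix $P(f)$ and a reward
vector $r(f)$. Its normalized discounted reward and its average reward are
$$
v^\alpha(f)=(1-\alpha)(I-\alpha P(f))^{-1}r(f),\qquad
g(f)=\lim_{\alpha\uparrow1}v^\alpha(f).
$$
The componentwise maxima over $f$ are the optimal values $v^\alpha$ and $g$
(see \cite{Puterman}). We also write $v^1=g$.

For $\alpha<1$ and an initial distribution $\gamma$, the number
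$\ip{\gamma}{v^\alpha}$ is the optimal value of
\begin{equation}\label{discLP}
\begin{array}{c}
\max\ \sum_{i,a}r_{ia}x_{ia}\\[1mm]
\hbox{s. t. }\ \sum_ax_{ja}-\alpha\sum_{i,a}p_{iaj}x_{ia}=(1-\alpha)\gamma_j
\quad\forall j\in\X,\qquad x\ge0 .
\end{array}
\end{equation}
If $r_{ia}=\ip{c}{w_{ia}}$, this is of the form \eqref{LP}, and ($T$) holds
with $h\equiv1/(1-\alpha)$.

The converse is the Hoffman--Veinott transformation \cite{V69,FH19}. Given a
system satisfying ($T$), take $\alpha\in(0,1)$ with $h\le1/(1-\alpha)$. Regard
rows as states and columns as actions. For $e\in E(s)$ put
\begin{equation}\label{HV}
p'_{set}=\frac{p_{et}h_t}{\alpha h_s},\qquad
r'_{se}=\frac{\ip{c}{w_e}}{(1-\alpha)h_s}.
\end{equation}
Then $\sum_tp'_{set}\le(h_s-1)/(\alpha h_s)\le1$. The missing probability is
sent to an additional absorbing state with zero reward. Comparing the values of
each rule in the two models shows that the optimal normalized discounted value
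at $s$ is $h_s^{-1}\max_{z\in Z[s]}\ip{c}{z}$.

\begin{theorem}\label{T2}
Consider MDPs with $N$ states and $M$ state-action pairs. Let the transition
probabilities $p_{iaj}(\ve)$, the discount factor $\alpha(\ve)\in(0,1]$, the
initial distribution $\gamma(\ve)$ and vectors $w_{ia}(\ve)\in\R^d$ depend on
$\ve$ in any way. Suppose that, for every $c\in\R^d$, the optimal value with
rewards $\ip{c}{w_{ia}(\ve)}$ has a finite limit $F(c)$ as $\ve\downarrow0$.

Then there is a discounted MDP with at most $2(N+1)^3(M+1)+2$ state-action
pairs whose optimal value at a fixed initial state is $F(c)$ for every $c$. Its
rewards are linear in $c$. Its transition probabilities and its discount factor
$\alpha<1$ do not depend on $c$.
\end{theorem}

\begin{proof}
Whenever $\alpha(\ve)=1$, replace it by a discount factor so close to one that
the values of the finitely many deterministic policies change by at most
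$\ve\|c\|$, for all $c$. This does not affect $F$. Apply Theorem \ref{T1} to
the programs \eqref{discLP}, then apply \eqref{HV}, and multiply all rewards by
$h_{s_0}$.
\end{proof}

\medskip

For example, take $w_{ia}=1_{ia}$, so that $c=r$, and let $p(\ve)$,
$\alpha(\ve)$ and $\gamma(\ve)$ be rational in $\ve$. For small $\ve$, the
value of each deterministic policy is then a bounded rational function, so the
limit exists. Thus the limit value of a singularly perturbed MDP with any
ergodic structure is, as a function of the rewards, the value of one discounted
MDP of polynomial size. The perturbed MDP may use the average criterion or a
discount that vanishes at any such rate.

Theorem \ref{T2} is an existence statement, and it gives no bound on $\alpha$.
For the limit studied in \cite{AFGS16}, the same ideas give an explicit
construction that serves all initial states at once. Recall that the
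constraints of the long-run average LP are
\begin{equation}\label{averLP}
v_j\ge\sum_tp_{jat}v_t,\qquad v_j+u_j\ge r_{ja}+\sum_tp_{jat}u_t
\qquad\forall j\in\X,\ a\in\A(j),
\end{equation}
and that they have a solution with $v=g$ \cite{HK79,Puterman}. Let $\mu$ now
denote the least positive transition probability, and put
$$
H=\mu^{-1}+\mu^{-2}+\dots+\mu^{-N}.
$$

\begin{theorem}\label{T3}
From the transition probabilities of an arbitrary MDP one can construct, in a
number of arithmetic operations and comparisons polynomial in $M$, a discounted
MDP with the following properties. Its interest rate is
$(1-\alpha)/\alpha=1/H$, and it has at most $4N^3M$ state-action pairs. Each of
its rewards is zero or a fixed positive multiple of one of the $r_{ja}$. It has
states $s_1,\dots,s_N$ at which, for every $r$, the optimal discounted values
are $g_1,\dots,g_N$.
\end{theorem}

\begin{proof}
A set of state-action pairs defines a digraph, with an arc $j\to l$ if
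$p_{jal}>0$ for one of its pairs $(j,a)$. A nonempty set is an {\em end
component} if no arc leaves its set of states and the digraph on these states
is strongly connected. Each recurrent class of a deterministic policy is an end
component. Let $\X^0$ be the set of states that lie in an end component. Every
$i\in\X^0$ lies in a unique maximal one, $E^i$, with state set $\X^i$. These
sets are computed by repeatedly finding strongly connected components and
deleting the pairs that can leave them (cf.\ \cite{RV91}).

Put $h_m=\sum_{t=N-m+1}^N\mu^{-t}$ for $0\le m\le N$. Then $h_0=0$, $h_N=H$ and
\begin{equation}\label{hm}
h_m=1+\mu h_{m-1}+(1-\mu)H,\qquad 1\le m\le N .
\end{equation}
We define a Leontief system with outputs in $\R^M$ and with $c=r$. For
$1\le m\le N$, create a row $Y(j,m)$ if $\X^0$ can be reached from $j$ along at
most $m-1$ arcs. For $i\in\X^0$ and $j\in\X^i$, create a row $C_i(j,m)$ if
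$E^i$ has a walk from $j$ to $i$ with at least $1$ and at most $m$ arcs. All
these rows exist for $m=N$. Let $\bar C_i(l,m)$ stand for $C_i(l,m)$ if
$l\ne i$, and for zero if $l=i$ and $m\ge0$. The columns are
\begin{align}
Y(j,m)&\to H^{-1}C_j(j,N),\qquad j\in\X^0,\label{stop}\\
Y(j,m)&\to p_{jal}Y(l,m-1)+\sum_{t\ne l}p_{jat}Y(t,N),\label{travel}\\
C_i(j,m)&\to1_{ja}+p_{jal}\bar C_i(l,m-1)+\sum_{t\ne l}p_{jat}\bar C_i(t,N)
+\frac{\sigma}{H}\,C_i(i,N).\label{cycle}
\end{align}
Here $a$ and $l$ range over all choices such that $p_{jal}>0$ and the symbols
are defined, with $(j,a)\in E^i$ in \eqref{cycle}.

Give the row $C_i(j,m)$ the weight $h_m$, and the row $Y(j,m)$ the weight
$1+h_m$. In each column \eqref{cycle}, let $\sigma$ be $h_m-1$ minus the total
weight of the barred terms. That total is at most
$p_{jal}h_{m-1}+(1-p_{jal})H$, so $\sigma\ge0$ by \eqref{hm}. The weights
satisfy ($T$). For \eqref{cycle} this holds with equality, for \eqref{travel}
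it follows from \eqref{hm}, and for \eqref{stop} from $h_m\ge1$.

We claim that
\begin{equation}\label{value}
\max_{z\in Z[Y(j,N)]}\ip{r}{z}=g_j\qquad\forall j\in\X .
\end{equation}
Let $(v,u)$ satisfy \eqref{averLP}. The minimizers of $v$ on $\X^i$ form a set
that no arc of $E^i$ leaves, so $v$ is constant on $\X^i$. Define
\begin{equation}\label{V}
V(Y(j,m))=v_j,\qquad V(C_i(j,m))=h_mv_i+u_j-u_i .
\end{equation}
Evaluate formal sums by applying $\ip{r}{\cdot}$ to outputs and $V$ to rows.
The right-hand side of \eqref{stop} gives $v_j$, and that of \eqref{travel}
gives $\sum_tp_{jat}v_t\le v_j$. That of \eqref{cycle} gives
$$
r_{ja}+(h_m-1)v_i+\sum_tp_{jat}u_t-u_i\ \le\ h_mv_i+u_j-u_i .
$$
So $V$ is feasible for the dual of \eqref{LP}. Taking $v=g$ proves ``$\le$'' in
\eqref{value}.

Next let $f$ be an average optimal deterministic policy. Take $v=g(f)=g$, and
let $u$ be the bias of $f$. Then $v=P(f)v$ and $v+u=r(f)+P(f)u$, and $v$ is
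constant on each recurrent class of $f$. Call $Y(j,m)$ good if a recurrent
state of $f$ can be reached from $j$ along at most $m-1$ arcs of $f$. Call
$C_i(j,m)$ good if $i$ and $j$ lie in the same recurrent class of $f$ and the
required walk can be made of arcs of $f$.

At a good row $Y(j,m)$ with $j$ recurrent, select \eqref{stop}. At every other
good row, select the column with $a=f(j)$ in which $l$ is the next state on a
shortest such walk. The selected columns lead only to good rows, so they form a
closed set, and every $Y(j,N)$ is good. With $V$ given by \eqref{V}, the
inequalities above are equalities on the selected columns. Hence the feasible
solution provided by (F3) has value $v_j=g_j$. This proves \eqref{value}.

All weights are at most $H+1$, so \eqref{HV} applies with $\alpha=H/(H+1)$. Put
$s_j=Y(j,N)$, which has weight $H+1$, and multiply all rewards by $H+1$. The
number of state-action pairs is at most $N^2+N^2M+N^3M+1\le4N^3M$.
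\end{proof}

\medskip

Note that \eqref{V} is a linear map from the feasible set of the long-run
average LP into that of a discounted LP, up to the scaling \eqref{HV}. No limit
is involved. If the transitions are deterministic, the interest rate is $1/N$.

Finally, the initial state in Theorem \ref{T2} cannot be replaced by a strictly
positive initial distribution. The argument is in the spirit of Kaibel and
Walter \cite{KW15}. For $\gamma>0$, the feasible set of \eqref{discLP} is a
simple polytope, so its tangent cone at a vertex has fewer generators than
there are state-action pairs. The same then holds at each vertex of any linear
image. Now take the deterministic MDP on the complete digraph with loops, with
the average criterion. Its value is the support function of the convex hull of
the uniform distributions on simple cycles. This polytope is a pyramid with any
loop as apex, and the apex has at least $(N-1)!$ neighbours. A strictly
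positive initial distribution would therefore require at least $(N-1)!$
state-action pairs.

\end{document}
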